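# A Sign Dichotomy for Quasi-Monte Carlo Estimators of Posterior Expectations in Log-Normal Elliptic Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether quasi-Monte Carlo methods keep their dimension-independent convergence rate when a log-normal diffusion problem is conditioned on noisy averages of its solution. This is known when the coefficient is bounded away from zero. Without that bound, we show that the answer depends on the sign of the source. If the source has one sign, the lattice ratio estimator converges at rate $N^{-1+\delta}$, under essentially the summability condition used for prior expectations. If the source changes sign, the best rate that any quadrature-based ratio estimator attains uniformly over the sensors is $N^{-1/2+o(1)}$. This holds for every Matérn prior, however smooth, and at every fixed noise level. We also show that nearly all lattice rules lose their advantage for a generic fixed sensor, and that the constant in any bound beating the Monte Carlo rate grows exponentially in a power of the inverse noise level.

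## 1 Introduction

The diffusion equation with a log-normal coefficient is a standard model of flow through an uncertain medium. For a sufficiently smooth prior, randomly shifted lattice rules compute expectations of linear functionals of its solution with error $O(N^{-1+\delta})$, independently of the number of parameters [13]. A related result for scrambled nets is given in [18]. Once measurements are available, the expectations of interest are taken under the posterior, and one would like to know whether this rate survives.

Scheichl, Stuart and Teckentrup [19] write a posterior expectation as a ratio of two prior expectations and show that estimating the ratio is asymptotically no harder than estimating either term. Their quasi-Monte Carlo (QMC) analysis covers coefficients $k^*+e^u$ with $k^*>0$. They leave the log-normal coefficient $e^u$ open, because the derivative bounds they need for the likelihood appear unattainable there [19, Section 5.2].

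Dimension-independent rates were also obtained for bounded parameters in [8, 21], and the lattice analysis was extended to Besov priors in [15]. The sparsity theory for posterior densities in [10, Section 5.3] again adds a strictly positive term to $e^u$. The results for unbounded integrands in [9, 14], and the small-noise analysis in [20], concern a fixed number of parameters.

In this paper we treat the coefficient $e^u$ itself. Suppose that we observe $m\ge2$ averages of the pressure against smooth non-negative weights, which we call sensors. Our main conclusion is the following dichotomy for the root mean square error, in the worst case over the sensors.

- If the source $f$ has one sign, the estimator of [19] has error $O(N^{-1+\delta})$, independently of the dimension (Theorem 4.2).
- If $f$ changes sign, as it does with both injection and production wells, every ratio estimator based on a fixed $N$-point quadrature rule has error at least
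$$N^{-1/2}\exp\big(-C(\log\log N)^2\big)$$
(Theorem 4.5). The nodes and weights may be deterministic or random. If the sensors may change sign, this holds for every $f\ne0$.

Thus conditioning can remove the entire algebraic gain of QMC and sparse grid rules. Theorem 4.7 shows that, for typical lattice rules, the loss occurs already with one fixed sensor. Theorem 4.6 shows that exponential dependence on the noise level is unavoidable even in the favourable case.

The mechanism is as follows. Lowering $u$ by a constant $T$ multiplies the pressure by $e^T$, at a cost of only $e^{-CT^2}$ in probability. If an observed average can vanish, the likelihood therefore contains ridges of width $e^{-T}$, and resolving these for all sensors requires $\exp(e^{cT})$ degrees of freedom. If the average cannot vanish, we show that its relative sensitivity to $u$ grows only linearly in $\|u\|_\infty$.

The upper bound combines the Hardy inequality built from two positive supersolutions [7] with a weighted estimate of Agmon type [1]. The lower bound uses a stability identity in the spirit of [5], a greedy determinant argument as in [6], and a form of path sampling [11]. Its rank argument is related to [2] and to the Schur product technique of [16].

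Section 2 introduces the problem and the estimators. Section 3 studies the regularity of the likelihood in the two cases, Section 4 derives the error bounds, and Section 5 concludes.

## 2 The Bayesian Inverse Problem

### 2.1 Model elliptic problem

Let $D\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain, let $V=H^1_0(D)$, and let $f\in C(\overline D)$, $f\neq0$. For $u\in L^\infty(D)$ and $k=e^u$, the pressure $p=p(u)\in V$ solves
$$\int_D k\,\nabla p\cdot\nabla v=\int_D fv\qquad\text{for all }v\in V.$$
The map $p$ is Lipschitz on bounded sets. It extends holomorphically to $u+w$ for complex $w$ with $\|w\|_\infty<1$, and $\|p(u+w)\|_V\le Ce^{\|u\|_\infty}$ there. For a constant $T$,
$$p(u+T)=e^{-T}p(u).\tag{2.1}$$

We identify a function $\ell$ with the functional $\ell(p)=\int_D\ell p$. Fix an integer $r\ge0$, as large as desired, and define the classes of sensors
$$\mathcal L=\{\ell:\|\ell\|_{C^r(\overline D)}\le1\},\qquad\mathcal L_+=\{\ell\in\mathcal L:\ell\ge0\}.$$
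The data $y\in\mathbb R^m$ are a measurement of $\mathcal H(p)=(\ell_1(p),\dots,\ell_m(p))$ with noise $N(0,\sigma^2I)$. Given a prior $\mu_0$ on $u$, the posterior expectation of a functional $\phi(p)$ is $Q/Z$, where
$$\theta(p)=\exp\Big(-\frac{|y-\mathcal H(p)|^2}{2\sigma^2}\Big),\qquad Z=\mathbb E_{\mu_0}[\theta(p)],\qquad Q=\mathbb E_{\mu_0}[\theta(p)\phi(p)].$$

### 2.2 Gaussian priors

Let $\mu_0$ be a centred Gaussian measure on $C(\overline D)$ with Cameron–Martin space $E$. We refer to [4] for standard facts about such measures. The lower bounds use the first assumption below, and the QMC upper bound uses the second.

**Assumption A1.** (*Richness*) For some $t\in(0,1)$, we have $\mu_0(C^t(\overline D))=1$. The space $E$ contains the constants and $C_c^\infty(D)$, and there is an integer $s_0$ with $\|h\|_E\le C\|h\|_{C^{s_0}}$ for all $h\in C_c^\infty(D)$.

**Assumption A2.** (*Summability*) The prior is the law of $\sum_{j\ge1}\xi_j\psi_j$, where the $\xi_j$ are independent standard normal variables, $\psi_j\in C(\overline D)$ and $\|\psi_j\|_\infty\le b_j$. The sequence $(b_j)$ is positive and non-increasing, and $\sum_jb_j^{q_*}<\infty$ for some $q_*<2/3$.

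A Matérn field of any smoothness $\nu>0$ satisfies A1, since then $E=H^{\nu+d/2}(D)$. For $\nu>d$ it also satisfies A2, because the periodic expansion of [3] gives $b_j=Cj^{-1/2-\nu/d}$. For comparison, the rate $N^{-1+\delta}$ for prior expectations is proved in [13] for $q_*\le2/3$.

### 2.3 Ratio estimators

An *$N$-point rule* is a possibly random family $(a_i,p_i)\in\mathbb R\times L^2(D)$, $i=1,\dots,N$. It defines
$$\widehat Z=\sum_ia_i\theta(p_i),\qquad\widehat Q=\sum_ia_i\theta(p_i)\phi(p_i),\qquad e(\widehat Q/\widehat Z)=\Big(\mathbb E\,\big|\widehat Q/\widehat Z-Q/Z\big|^2\Big)^{1/2}.$$
The $p_i$ need not be exact solutions. The definition therefore includes lattice rules, digital nets, sparse grids and importance sampling with a fixed proposal, together with their discretised and multilevel versions.

Let $\mathcal K$ be $\mathcal L$ or $\mathcal L_+$. A rule is *admissible* if, almost surely, $\widehat Z\ne0$ for all sensors in $\mathcal K$ and all $|y|\le1$. Rules with positive weights are always admissible. We study
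$$e_N(\mathcal K)=\inf_{\text{admissible rules}}\ \sup\big\{e(\widehat Q/\widehat Z):\ \ell_1,\dots,\ell_m,\phi\in\mathcal K,\ |y|\le1\big\}.$$
The rule may depend on $\mu_0$, $f$, $\sigma$, $m$ and $\mathcal K$. As in [19], it is not adapted to the individual sensors.

Under A2, let $N$ be prime and $J\le\infty$. The randomly shifted lattice rule with generating vector $\mathbf z\in\{1,\dots,N-1\}^J$ has $a_i=1/N$ and $p_i=p(u_i)$, where
$$u_i=\sum_{j\le J}\Phi^{-1}(v_{i,j})\psi_j,\qquad v_i=\operatorname{frac}(i\mathbf z/N+\Delta).\tag{2.2}$$
Here $\Delta$ is uniform on $[0,1)^J$ and $\Phi$ is the standard normal distribution function. We use [17, Theorem 8], in the form stated in [12, Theorem 1].

**Proposition 2.1.** *Let $J<\infty$, $0<\beta<\delta<1/2$ and $\lambda=1/(2-2\delta)$. Given weights $\gamma_\nu>0$ for $\nu\in\{0,1\}^J$, with $\gamma_0=1$, set*
$$\|F\|_\gamma^2=\sum_\nu\frac1{\gamma_\nu}\int_{\mathbb R^J}|\partial^\nu F|^2\prod_{\nu_j=1}e^{-\beta\xi_j^2}\prod_{\nu_j=0}\Phi'(\xi_j)\,\mathrm d\xi.$$
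*The component-by-component algorithm gives a lattice rule whose root mean square error for the Gaussian integral of any $F$ is at most*
$$\Big(\frac1{N-1}\sum_{\nu\ne0}\gamma_\nu^\lambda\varrho^{|\nu|}\Big)^{1-\delta}\|F\|_\gamma,$$
*where $\varrho$ depends only on $\beta$ and $\delta$.*

Throughout, $c$ and $C$ denote positive constants. They never depend on $N$ or $J$, nor on the parameters $n$, $\varepsilon$ and $T$ introduced below.

## 3 Regularity of the Likelihood

### 3.1 Observations of one sign

Fix a real $u$, and write $\|g\|_k^2=\int_Dk|g|^2$. A *positive supersolution* is a function $s\in H^1(D)\cap L^\infty(D)$ with $\operatorname{ess\,inf}s>0$ and $\int_Dk\nabla s\cdot\nabla v\ge0$ for all $0\le v\in V$.

**Lemma 3.1.** *Let $s_1,s_2$ be positive supersolutions. Let $\Lambda\ge2$, $\alpha=1-1/\Lambda$ and $\omega=(s_2/s_1)^{\alpha/2}$. For every complex-valued $q\in V$ we have $\omega^2q\in V$ and*
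$$\operatorname{Re}\int_Dk\nabla q\cdot\nabla(\omega^2\bar q)\ \ge\ \frac1{4\Lambda}\max\big\{\|\omega\nabla q\|_k,\ \|\omega^{-1}\nabla(\omega^2q)\|_k\big\}^2 .$$

*Proof.* Put $g_i=\nabla\log s_i$ and let $v\in C_c^\infty(D)$ be real. Testing the inequality for $s_i$ with $v^2/s_i$ and averaging over $i$ gives
$$\int_Dkv^2\,\frac{|g_1|^2+|g_2|^2}2\le\int_Dkv\nabla v\cdot(g_1+g_2)\le\|\nabla v\|_k^2+\int_Dkv^2\,\frac{|g_1+g_2|^2}4 .$$
Hence $\|v(g_1-g_2)\|_k\le2\|\nabla v\|_k$. With $g=\nabla\log\omega$, this reads
$$\|vg\|_k\le\alpha\|\nabla v\|_k.$$
By density, this inequality holds for all complex $v\in V$, and multiplication by $\omega$ maps $V$ into $V$.

For $v=\omega q$, we have $\omega\nabla q=\nabla v-vg$ and $\omega^{-1}\nabla(\omega^2q)=\nabla v+vg$. Both have norm at most $2\|\nabla v\|_k$. The left-hand side of the claim equals
$$\|\nabla v\|_k^2-\|vg\|_k^2\ge(1-\alpha^2)\|\nabla v\|_k^2\ge\Lambda^{-1}\|\nabla v\|_k^2.\qquad\square$$

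The next result is the key to the upper bound. An unweighted energy estimate would give it only for $\|w\|_\infty\le ce^{-\|u\|_\infty}$.

**Proposition 3.2.** *Let $f\ge0$. There is $\Lambda_0\ge2$ such that, with $\Lambda=\Lambda_0+\|u\|_\infty$,*
$$|\ell(p(u+w))-\ell(p(u))|\le\tfrac14\big(1+\ell(p(u))\big)$$
*for all $0\le\ell\le1$, all real $u$ and all complex $w$ with $\|w\|_\infty\le1/(200\Lambda)$.*

*Proof.* Write $p=p(u)$, and let $z\in V$ solve the same equation with source $\ell$. Both functions are bounded and non-negative by the maximum principle, and $G:=\ell(p)=f(z)$. Choose $\Lambda_0$, depending only on $D$ and $f$, so that $f(p)\,\ell(z)\le e^{2\Lambda}$. For $\eta>0$, we apply Lemma 3.1 with $s_1=p+\eta$ and $s_2=z+\eta$.

Let $g=e^w-1$, so that $\|g\|_\infty\le1/(100\Lambda)$. The difference $q=p(u+w)-p$ satisfies
$$\int_Dk\nabla q\cdot\nabla v=-\int_Dkg\,\nabla(p+q)\cdot\nabla v\qquad\text{for all }v\in V.$$
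Let $X$ be the maximum appearing in Lemma 3.1. Taking $v=\omega^2\bar q$ gives
$$X^2\le4\Lambda\|g\|_\infty\big(\|\omega\nabla p\|_k+X\big)X,$$
and hence $X\le\|\omega\nabla p\|_k$. Taking $v=z$ then gives
$$|\ell(q)|\le2\|g\|_\infty\,\|\omega\nabla p\|_k\,\|\omega^{-1}\nabla z\|_k.\tag{3.1}$$

Lemma 3.1 applied to $p$, followed by Hölder's inequality, yields
$$\|\omega\nabla p\|_k^2\le4\Lambda\int_Df\omega^2p\le4\Lambda\int_Df\,(z+\eta)^\alpha p^{1-\alpha}\le4\Lambda\,\big(G+\eta\|f\|_{L^1}\big)^\alpha f(p)^{1/\Lambda}.$$
Exchanging $s_1$ and $s_2$ gives in the same way
$$\|\omega^{-1}\nabla z\|_k^2\le4\Lambda\big(G+\eta\|\ell\|_{L^1}\big)^\alpha\ell(z)^{1/\Lambda}.$$
We insert both bounds in (3.1) and let $\eta\to0$, to obtain $|\ell(q)|\le\frac{8e}{100}G^\alpha\le\frac14(1+G)$. $\square$

**Lemma 3.3.** *Suppose that A2 holds and that $f$ has one sign. Let $\ell_1,\dots,\ell_m\in\mathcal L_+$, $\phi\in\mathcal L$ and $|y|\le1$. Let $u=\sum_{j\le J}\xi_j\psi_j$, and let $F(\xi)$ be $\theta(p(u))$ or $(\theta\phi)(p(u))$. Then, uniformly in these data,*
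$$|\partial^\nu F(\xi)|\le Ce^{\|u\|_\infty}\big(C|\nu|(1+\|u\|_\infty)\big)^{|\nu|}\,b^\nu\qquad\text{for all }\nu\in\{0,1\}^J.$$

*Proof.* Replacing $(f,y)$ by $(-f,-y)$ if necessary, we may assume that $f\ge0$. Extend $\theta$ holomorphically as $\exp(-\sum_i(\ell_i(p)-y_i)^2/2\sigma^2)$.

Let $w$ be as in Proposition 3.2. Put $x=\ell_i(p(u))-y_i$ and $x'=\ell_i(p(u+w)-p(u))$. Then $|x'|\le(2+|x|)/4$, and so
$$\operatorname{Re}(x+x')^2\ge\tfrac12x^2-3|x'|^2\ge-\tfrac32 .$$
Thus $|\theta(p(u+w))|\le e^{m/\sigma^2}$. Also $|\phi(p(u+w))|\le Ce^{\|u\|_\infty}$. Cauchy's estimate, with radius $(200\Lambda|\nu|b_j)^{-1}$ in each variable for which $\nu_j=1$, proves the claim. $\square$

**Remark 3.4.** (Flow cell) The argument also covers the boundary conditions used in the experiments of [19]. There $f=0$, the pressure equals $1$ and $0$ on two opposite sides of a square, and there is no flow across the other two sides.

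Let $V$ be the corresponding test space, and take $s_1=1$ and $s_2=z+\eta$. Testing the equation for $p$ with $z(p-\frac12)$ gives $\int_Dkz|\nabla p|^2=\frac12\ell(p(1-p))\le C$. Testing the equation for $z$ with $(z+\eta)^{1/\Lambda}-\eta^{1/\Lambda}$ gives $\|\omega^{-1}\nabla z\|_k^2\le\Lambda\,\ell(z^{1/\Lambda})\le C\Lambda$. Hölder's inequality and (3.1) now give $|\ell(q)|\le C$. Splitting $\ell$ into its positive and negative parts shows that Lemma 3.3, and hence Theorem 4.2, holds here for all sensors in $\mathcal L$.

### 3.2 Observations that change sign

We assume A1 throughout this subsection, in which no constant depends on $\sigma$.

We shall perturb sensors by a smooth Gaussian field. Let $(e_j)_{j\in\mathbb Z^d}$ be the real orthonormal trigonometric basis of a cube containing $\overline D$, and let $R=r+d+1$. With independent standard normal $\zeta_j$, set
$$\zeta=\sum_j(1+|j|)^{-R}\zeta_je_j,\qquad|q|_*^2=\mathbb E[\zeta(q)^2]\quad\text{for }q\in L^2(D).$$
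Fernique's theorem gives $\mathbb P(\|\zeta\|_{C^r}>x)\le Ce^{-cx^2}$. Parseval's identity gives $|q|_*\le\|q\|_{L^2}$ and
$$\Big|\int_Dq\chi\Big|\le C|q|_*\|\chi\|_{C^R}\qquad\text{for }\chi\in C_c^\infty(D).\tag{3.2}$$

Let $K_M=\{u:\|u\|_{C^t}\le M\}$. We first show that the law of the pressure does not concentrate, even in the weak norm $|\cdot|_*$.

**Lemma 3.5.** *For each $M>0$ there is $\kappa\ge1$ with the following property. Let*
$$A_n(q)=\{u\in K_M:\ |p(u)-q|_*\le n^{-\kappa}\},$$
*and let $A_n^+(q)$ be its closed $n^{-\kappa}$-neighbourhood in $C(\overline D)$. Then, for all sufficiently large $n$,*
$$\mu_0\big(u:u+u_0\in A_n^+(q)\big)\le2^{-n}\qquad\text{for all }q\in L^2(D),\ u_0\in C(\overline D).$$

*Proof.* Choose a ball $B$ with $\overline B\subset D$ such that $f$ does not vanish on $\overline B$. Let $W$ be the span of $n$ disjointly supported copies in $B$ of a fixed smooth bump, scaled to diameter $cn^{-1/d}$. For $w\in W$,
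$$\|w\|_{C^i}\le C_in^{i/d}\|w\|_\infty,\qquad\|w\|_\infty\le Cn^{1/2}\|w\|_{L^2}.\tag{3.3}$$

Put $\eta=n^{-\kappa}$. Suppose that $u$ and $u'=u+w$, with $w\in W$, both lie in $A_n^+(q)$. Denote their coefficients by $k,k'$ and their pressures by $p,p'$. Then $\|w\|_\infty\le C$ and $|p-p'|_*\le C\eta$.

The function $g=e^w-1\in C_c^\infty(B)$ satisfies $\|g\|_{C^{R+2}}\le n^C$ and $|g|\ge c|w|$. Testing both equations with $g$, and the first also with $g^2$, gives
$$\int_Dk'\nabla(p-p')\cdot\nabla g=\int_Dkg\,\nabla p\cdot\nabla g=\frac12\int_Dfg^2 .\tag{3.4}$$

The coefficient $k'$ is within $C\eta$ of a function of bounded $C^t$ norm. Mollifying that function at scale $\lambda=\eta^{1/(2R+2)}$ gives $\tilde k$ with
$$\|k'-\tilde k\|_{L^\infty(B)}\le C\lambda^t,\qquad\|\tilde k\|_{C^{R+1}(B)}\le C\eta^{-1/2}.$$
On the left of (3.4), we split $k'=(k'-\tilde k)+\tilde k$, integrate the second term by parts, and use (3.2). This gives
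$$\|w\|_{L^2}^2\le n^C(\lambda^t+\eta^{1/2}),$$
with $C$ independent of $\kappa$. By A1 and (3.3), a sufficiently large $\kappa$ therefore forces $\|w\|_E\le1$.

Let $h_1,\dots,h_n$ be an $E$-orthonormal basis of $W$. Under $\mu_0$ we can write $u=\sum_j\xi'_jh_j+u^\perp$, where the $\xi'_j$ are standard normal, and are independent of each other and of $u^\perp$. Given $u^\perp$, the event in the lemma confines each $\xi'_j$ to an interval of length one. Each such interval has probability less than $1/2$. $\square$

We call $(\ell^0,y_*)\in C^r(\overline D)\times\mathbb R$ a *crossing pair* if $\ell^0(p(h))-y_*$ takes both signs as $h$ ranges over $E$.

**Lemma 3.6.** *If the function $\ell^0f$ takes both signs in $D$, then $(\ell^0,0)$ is a crossing pair.*

*Proof.* Choose a ball $B$ with $\overline B\subset D$ and $\ell^0f>0$ on $\overline B$. Let $p_\eta$ be the pressure for the coefficient that equals $\eta<1$ on $B$ and $1$ elsewhere. The function $q_\eta=\eta p_\eta$ satisfies
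$$\int_B|\nabla q_\eta|^2+\eta^{-1}\int_{D\setminus B}|\nabla q_\eta|^2=\int_Dfq_\eta .$$
It is therefore bounded in $V$. Any weak limit $q$ as $\eta\to0$ vanishes outside $B$ and solves $-\Delta q=f$ in $B$. By the maximum principle, $\ell^0(q)>0$, and so $\ell^0(p_\eta)>0$ for some $\eta$.

Approximate $(\log\eta)\mathbf 1_B$ boundedly and almost everywhere by functions $h\in C_c^\infty(D)$. The corresponding pressures converge in $V$, so $\ell^0(p(h))>0$ for some $h\in E$. The same argument applies to $-\ell^0$. $\square$

**Lemma 3.7.** *Let $(\ell^0,y_*)$ be a crossing pair. There are $M,\rho,c,C>0$ such that, whenever $\|\ell-\ell^0\|_{C^r}\le\rho$, $|\bar y-y_*|\le\rho$, $T\ge0$ and $0<\varepsilon\le1$, the set*
$$S_T=\{u:\ u+T\in K_M,\ |\ell(p(u+T))-\bar y|\le\varepsilon\}$$
*satisfies $\mu_0(S_T)\ge\tau:=c\,\varepsilon^2e^{-CT^2}$.*

*Proof.* Choose $h_\pm\in E\subset C^t(\overline D)$ at which the two signs are attained, and put $h=h_+-h_-$. For small $\rho$ and large $M'$, the set
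$$U=\{u\in K_{M'}:\|u-h_-\|_\infty\le\rho\}$$
has positive measure. For $u\in U$, the function $s\mapsto\ell(p(u+sh))-\bar y$ changes sign on $[0,1]$ and is uniformly Lipschitz there.

With $M=M'+\|h\|_{C^t}$, it follows that $u+sh\in S_0$ for a set of $s$ of length at least $c\varepsilon$. By Fubini's theorem, $\mu_0(S_0-sh)\ge c\varepsilon$ for some $s\in[0,1]$.

The Cameron–Martin formula and the Cauchy–Schwarz inequality give $\mu_0(A+g)\ge\mu_0(A)^2e^{-\|g\|_E^2}$ for $g\in E$. Apply this with $A=S_0-sh$ and $g=sh-T$. $\square$

We now fix a crossing pair, take $M$, $\rho$ and $\tau$ from Lemma 3.7, and take $\kappa$ from Lemma 3.5. For small $\varepsilon$, let
$$n=\lfloor\varepsilon^{-1/(8\kappa)}\rfloor,\qquad0\le T\le2\log(1/\varepsilon),\qquad|\bar y-y_*|\le\rho .$$
With $X_\ell(u)=\ell(p(u+T))-\bar y$, define
$$\vartheta_\ell(u)=\exp\Big(-\frac{X_\ell(u)^2}{2\varepsilon^2}\Big),\qquad\Psi_\ell(u)=\mathbf 1_{K_M}(u+T)\cos\frac{X_\ell(u)}{\sqrt\varepsilon}.$$
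By (2.1), $\vartheta_\ell$ is the likelihood of a single observation $\ell(p(u))$ with
$$\text{noise level }\sigma=e^T\varepsilon\qquad\text{and datum }e^T\bar y.\tag{3.5}$$

The function $\Psi_\ell$ serves as a test function. Distinguishing the cases $|X_\ell|\le\sqrt\varepsilon$ and $|X_\ell|>\sqrt\varepsilon$ shows that
$$\vartheta_\ell\Psi_\ell\ge\tfrac14\mathbf 1_{S_T}-e^{-1/(2\varepsilon)}.\tag{3.6}$$

Now take the random sensor $\ell=\ell^0+\varepsilon^{1/4}\zeta$. Since $n\le\varepsilon^{-1/8}$, for small $\varepsilon$ we have
$$\mathbb P\big(\|\ell-\ell^0\|_{C^r}>\varepsilon^{1/8}\big)\le2^{-n}.\tag{3.7}$$
Moreover, $|\mathbb E_\zeta\,e^{\mathrm i\ell(q)/\sqrt\varepsilon}|=\exp(-|q|_*^2/(2\sqrt\varepsilon))$. This is at most $2^{-n}$ when $|q|_*>n^{-\kappa}$, because $n^{-\kappa}\ge\varepsilon^{1/8}$. Writing the cosine as an average of two exponentials, we obtain for all $u$ and $q$ that
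$$\big|\mathbb E_\zeta\big[\Psi_\ell(u)e^{\mathrm i\ell(q)/\sqrt\varepsilon}\big]\big|\le2^{-n}+\mathbf 1_{A_n(q)\cup A_n(-q)}(u+T).\tag{3.8}$$

**Theorem 3.8.** *For all sufficiently small $\varepsilon$ and every subspace $U\subset L^2(\mu_0)$ with $\dim U\le2^{n/2}$, there is $\ell$ with $\|\ell-\ell^0\|_{C^r}\le\varepsilon^{1/8}$ and*
$$\operatorname{dist}_{L^2(\mu_0)}(\vartheta_\ell,U)\ge\tau/8.$$

*Proof.* Consider the symmetric kernel $\Gamma(u,u')=\mathbb E_\zeta[\Psi_\ell(u)\Psi_\ell(u')]$. Expanding the cosine in $\Psi_\ell(u')$, and using (3.8) and Lemma 3.5, gives
$$\int|\Gamma(u,u')|\,\mu_0(\mathrm du)\le3\cdot2^{-n}\qquad\text{for every }u'.$$
By Schur's test, the associated operator has norm at most $3\cdot2^{-n}$. If $P$ is the orthogonal projection onto $U$, then $\mathbb E_\zeta\|P\Psi_\ell\|^2\le3\cdot2^{-n/2}$.

By (3.7), some $\ell$ within $\varepsilon^{1/8}$ of $\ell^0$ satisfies $\|P\Psi_\ell\|\le3\cdot2^{-n/4}$. Both $\vartheta_\ell$ and $\Psi_\ell$ have norm at most one, so (3.6) and Lemma 3.7 give
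$$\operatorname{dist}(\vartheta_\ell,U)\ge\langle\vartheta_\ell,(I-P)\Psi_\ell\rangle\ge\tau/4-e^{-1/(2\varepsilon)}-3\cdot2^{-n/4}.$$
The last two terms are negligible, because $\tau\ge\exp(-C\log^2\varepsilon)$. $\square$

If $y_*=0$, the theorem applies at any fixed noise level $\sigma$ and for any fixed datum $y$. Indeed, for large $N$ we may choose
$$n=\lceil\log^2N\rceil,\qquad\varepsilon=n^{-8\kappa},\qquad T=\log(\sigma/\varepsilon),\qquad\bar y=e^{-T}y.\tag{3.9}$$
Then $2^{n/2}\ge4N$ and $\tau\ge\exp(-C(\log\log N)^2)$. The Kolmogorov $N$-widths of the family of likelihoods near $\ell^0$ thus decay more slowly than any power of $N$. In particular, no sparse polynomial expansion with prescribed index sets converges at a uniform algebraic rate on this family.

## 4 Mean Square Error

### 4.1 Upper bounds

We control the ratio by splitting according to the size of its denominator, as in [9].

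**Lemma 4.1.** *Let $a_i=1/N$ and $p_i=p(u_i)$, where each $u_i$ has law $\mu_0$. For every $s>2$, uniformly over $\ell_1,\dots,\ell_m,\phi\in\mathcal L$ and $|y|\le1$,*
$$e(\widehat Q/\widehat Z)\le C\big(\|\widehat Q-Q\|_{L^2}+\|\widehat Z-Z\|_{L^2}\big)+C_sN^{1/s}\,\mathbb P(\widehat Z<Z/2)^{1/2-1/s}.$$
*Under A2, the constants are uniform over truncations of the prior.*

*Proof.* All moments of $\|p\|_V$ are finite. Hence $|Q|\le C$, and $Z\ge c$ by Jensen's inequality. This gives the first term on the event $\widehat Z\ge Z/2$. On its complement we use Hölder's inequality and the bound $|\widehat Q/\widehat Z|\le\max_i|\phi(p_i)|$. This maximum has $L^s$ norm at most $C_sN^{1/s}$. $\square$

For independent samples, Hoeffding's inequality gives $\mathbb P(\widehat Z<Z/2)\le e^{-cN}$. Therefore
$$e_N(\mathcal L_+)\le e_N(\mathcal L)\le CN^{-1/2}.\tag{4.1}$$

**Theorem 4.2.** *Suppose that A2 holds and that $f$ has one sign, and let $\delta>0$. For each prime $N$ and each $J<\infty$, the component-by-component algorithm gives a lattice rule such that, for the prior truncated after $J$ terms,*
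$$e(\widehat Q/\widehat Z)\le C_\delta N^{-1+\delta}\qquad\text{for all }\ell_1,\dots,\ell_m\in\mathcal L_+,\ \phi\in\mathcal L,\ |y|\le1.$$
*The constant is independent of $J$. For the untruncated prior, $e_N(\mathcal L_+)\le C_\delta N^{-1+\delta}$ for all $N$.*

*Proof.* We may assume that $\delta<1/2$. Let $F$ be as in Lemma 3.3, and consider the integral indexed by $\nu$ in Proposition 2.1, with $\beta=\delta/2$ and $n=|\nu|$. Up to a factor $C^n$, it is an expectation over centred Gaussian variables with variance at most $1/(2\beta)$.

By Minkowski's inequality, $Y=\sum_jb_j|\xi_j|$ satisfies $\|Y\|_{L^s}\le C\sqrt s$ for all $s\ge1$. Hence $\mathbb E[e^{2Y}(1+Y)^{2n}]\le C(Cn)^n$. Since $\|u\|_\infty\le Y$ and $n^n\le e^nn!$, Lemma 3.3 bounds the integral by $CB_\nu^2$, where
$$B_\nu=(|\nu|!)^{3/2}\,C_1^{|\nu|}\,b^\nu$$
for a suitable constant $C_1$. For every $K>0$,
$$\sum_\nu\big(K^{|\nu|}B_\nu\big)^{q_*}\le\sum_{n\ge0}(n!)^{3q_*/2-1}\Big((KC_1)^{q_*}\sum_jb_j^{q_*}\Big)^n<\infty.$$
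The sum on the left then remains bounded, uniformly in $J$, for every exponent larger than $q_*$.

Choose the product and order dependent weights $\gamma_\nu=B_\nu^{4/3}$. Then $\|F\|_\gamma^2\le C\sum_\nu B_\nu^{2/3}\le C$. Also $\sum_\nu\gamma_\nu^\lambda\varrho^{|\nu|}\le C$, because $4\lambda/3>2/3$. Proposition 2.1 gives
$$\|\widehat Q-Q\|_{L^2}+\|\widehat Z-Z\|_{L^2}\le CN^{-1+\delta}.$$
Chebyshev's inequality and Lemma 4.1, with $s$ large, prove the first claim after renaming $\delta$.

As $J\to\infty$, the truncated pressures converge in $L^4$ with values in $V$, by dominated convergence. Since $\theta$ is Lipschitz in $p$, the corresponding $Z$ and $Q$ converge uniformly over the sensors and data. The last claim follows by taking $J$ large and using a prime between $N/2$ and $N$. $\square$

**Remark 4.3.** (Finite elements) Suppose that a Galerkin approximation $p_h$ costs $O(h^{-\gamma})$ and satisfies $\sup_{\ell\in\mathcal L}\|\ell(p-p_h)\|_{L^4}\le Ch^{2s}$. Each lattice node has the law of the prior, so replacing $p$ by $p_h$ changes $\widehat Z$ and $\widehat Q$ by $O(h^{2s})$ in $L^2$. With $h^{2s}\approx1/N$, the rate in Theorem 4.2 is unchanged. Accuracy $\mathrm{tol}$ then costs $O(\mathrm{tol}^{-1-\delta-\gamma/(2s)})$ for any $\delta>0$, as in the uniformly elliptic case [19, Section 5.3]. No discrete maximum principle is needed.

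### 4.2 Lower bounds for arbitrary rules

Errors in $\widehat Q$ and $\widehat Z$ could in principle cancel in the ratio. The next lemma shows that they cannot do so for all sensors and data.

**Lemma 4.4.** *Consider a rule that is admissible for $\mathcal K$ and has worst-case error $e_*$, and put $\bar a=\sum_ia_i$. For all sensors in $\mathcal K$ and all $|y|\le1$,*
$$\mathbb E\min\big\{1,|\widehat Z/\bar a-Z|^2\big\}\le C(1+\sigma^{-4})\,e_*^2,$$
*where $C$ is independent of $\sigma$ and of the rule.*

*Proof.* For $\lambda\in[0,1]$, consider the observation operator $\lambda\mathcal H$. Its components lie in $\mathcal K$. By admissibility and continuity,
$$L(\lambda,y)=\log\frac{\widehat Z}{\bar aZ}$$
is well defined, and $L(0,y)=0$. Let $H(\lambda,y)\in\mathbb R^m$ be the posterior mean of $\mathcal H(p)$, and let $H+\mathcal E$ be its ratio estimate. Then $\mathbb E|\mathcal E(\lambda,y)|^2\le me_*^2$.

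Differentiation under the integral gives
$$\sigma^2\nabla_y\log Z=\lambda H-y,\qquad\sigma^2\partial_\lambda\log Z=y\cdot H-\lambda|H|^2-\sigma^2\operatorname{div}_yH.$$
The same identities hold for $\widehat Z/\bar a$ and $H+\mathcal E$. Subtracting them, we find
$$\sigma^2\nabla_yL=\lambda\mathcal E,\qquad\sigma^2\partial_\lambda L=(y-2\lambda H)\cdot\mathcal E-\lambda|\mathcal E|^2-\sigma^2\operatorname{div}_y\mathcal E.\tag{4.2}$$
The likelihood is a decreasing function of $|y-\lambda\mathcal H(p)|$, so the posterior mean of this quantity is at most its prior mean. Hence $|\lambda H|\le C$, independently of $\sigma$.

Let $\chi$ be a smooth probability density supported in the open unit ball of $\mathbb R^m$. Then
$$L(1,y)=\int\chi(y')\Big(L(1,y)-L(1,y')+\int_0^1\partial_\lambda L(\lambda,y')\,\mathrm d\lambda\Big)\mathrm dy'.$$
Insert (4.2) and integrate the divergence term by parts. We obtain $|L(1,y)|\le Y_1+Y_2$, where $Y_1$ bounds the terms linear in $\mathcal E$ and $Y_2$ the quadratic term, and
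$$\mathbb EY_1^2\le C(1+\sigma^{-4})e_*^2,\qquad\mathbb EY_2\le m\sigma^{-2}e_*^2.$$
Since $Z\le1$, the claim follows from
$$\min\{1,|Z(e^L-1)|^2\}\le4\min\{1,L^2\}\le8Y_1^2+8Y_2.\qquad\square$$

**Theorem 4.5.** *Suppose that A1 holds, that $m\ge2$, and that $\sigma>0$ is fixed. Let either $\mathcal K=\mathcal L$, or $\mathcal K=\mathcal L_+$ with $f$ changing sign. Then, for all sufficiently large $N$,*
$$N^{-1/2}\exp\big(-C(\log\log N)^2\big)\le e_N(\mathcal K)\le CN^{-1/2}.$$
*The lower bound also holds for the worst-case root mean square error of $\widehat Z$, for every $N$-point rule, admissible or not.*

*Proof.* The upper bound is (4.1). By Lemma 3.6, there is a crossing pair $(\ell^0,0)$ with $\ell^0$ in the interior of $\mathcal K$. For $\mathcal L_+$ we may take $\ell^0=1/2$. Choose the parameters (3.9) with datum $0$, and put $\tau_1=\tau/8\le1$.

Applying Theorem 3.8 repeatedly, we find $\ell^{(1)},\dots,\ell^{(4N)}\in\mathcal K$ whose likelihoods $\vartheta_1,\dots,\vartheta_{4N}$ each have distance at least $\tau_1$ from the span of their predecessors. Their Gram matrix $G$ therefore satisfies
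$$\det G\ge\tau_1^{8N},\qquad\operatorname{tr}G\le4N.$$
The $2N$ largest eigenvalues have product at most $2^{2N}$. The other $2N$ thus have geometric mean at least $\tau_1^4/2$. By the Eckart–Young theorem,
$$\sum_{j,l}|G_{jl}-G'_{jl}|^2\ge N\tau_1^8/2\qquad\text{whenever }\operatorname{rank}G'\le2N.\tag{4.3}$$

Now use the sensors $(\ell^{(j)},\ell^{(l)},0,\dots,0)$ and the data $y=0$. The likelihood is a product of two factors, one depending on $j$ and the other on $l$. The normalising constant is therefore $G_{jl}$. Its estimates $\widehat Z/\bar a$ form a matrix $\widehat G$ of rank at most $N$, since each node contributes a matrix of rank one.

We claim that
$$\sum_{j,l}\min\big\{1,|G_{jl}-\widehat G_{jl}|^2\big\}\ge N\tau_1^8/2 .$$
This is clear if more than $N$ entries have error at least one. Otherwise, correcting those entries raises the rank by at most $N$, and (4.3) applies.

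We take expectations and average over the $16N^2$ entries. Lemma 4.4 then gives
$$e_N(\mathcal K)\ge\frac{c\,\tau^4}{(1+\sigma^{-2})\sqrt N}.\tag{4.4}$$
The bound on $\tau$ following (3.9) proves the first statement. For the second, apply the same rank argument directly to the matrix of values $\widehat Z$. $\square$

Theorems 4.2 and 4.5 together give the dichotomy stated in the introduction. Narrow ridges can also be produced by small noise, whatever the sign of $f$.

**Theorem 4.6.** *Suppose that A1 holds and that $m\ge2$. There is $c>0$ such that, for all sufficiently small $\sigma$,*
$$e_N(\mathcal L_+)\ge c\,\sigma^{10}N^{-1/2}\qquad\text{for all }N\le\exp(\sigma^{-c}).$$
*Consequently, if $e_N(\mathcal L_+)\le C(\sigma)N^{-1/2-\delta}$ for all $N$ and a fixed $\delta>0$, then $C(\sigma)\ge\exp(\sigma^{-c/2})$ for small $\sigma$.*

*Proof.* Take $\ell^0=1/2$. If $f$ changes sign, $(\ell^0,0)$ is a crossing pair. Otherwise $\ell^0(p(0))\ne0$, and (2.1) shows that $(\ell^0,y_*)$ is a crossing pair for one of $y_*=\pm1/2$.

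Repeat the previous proof with $T=0$, $\varepsilon=\sigma$ and data $(y_*,y_*,0,\dots,0)$. Now $\tau=c\sigma^2$, and (4.4) holds whenever $4N\le2^{n/2}$, where $n=\lfloor\sigma^{-1/(8\kappa)}\rfloor$. For the last statement, take $N=\lfloor\exp(\sigma^{-c})\rfloor$. $\square$

### 4.3 Lower bounds for a fixed sensor

The difficult sensors in Theorem 4.5 depend on $N$, and they come in pairs that are close to each other. For typical lattice rules, neither feature is needed.

Let $m=1$, fix $y$ and $\sigma$, and take the quantity of interest $\phi(p)=\int_Dfp$. Write $e(\ell,\mathbf z)$ for the error of the ratio estimator based on (2.2), with $J=\infty$ and sensor $\ell$. We give the generating vectors the uniform product measure. Let
$$\mathcal O=\{\ell\in C^r(\overline D):\ \ell f\text{ takes both signs}\}.$$
This set is open. If $f$ changes sign, it contains every strictly positive sensor.

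**Theorem 4.7.** *Suppose that A1 and A2 hold. For each prime $N$ there is a set $\mathcal Z_N$ of generating vectors, of measure at least $1-1/N$, with the following property. Take any infinite sequence of primes and any choice of $\mathbf z_N\in\mathcal Z_N$ along it. Then, for all $\ell$ in a residual subset of $\mathcal O$,*
$$\limsup_{N\to\infty}N^{1/2+\delta}\,e(\ell,\mathbf z_N)=\infty\qquad\text{for every }\delta>0 .$$

*Proof.* Fix $\ell^0\in\mathcal O$. Choose the parameters (3.9), so that $\tau=N^{-o(1)}$, and let $\ell=\ell^0+\varepsilon^{1/4}\zeta$. Define
$$F_\ell(u)=\vartheta_\ell(u)\big(Z\phi(p(u))-Q\big),\qquad\widehat F=\frac1N\sum_iF_\ell(u_i),\qquad\widehat\Psi=\sum_j\Psi_\ell(u_j).$$
Since $\widehat F=Z\widehat Q-Q\widehat Z$ and $0<Z\widehat Z\le1$, we have $e(\ell,\mathbf z)^2\ge\mathbb E_\Delta\widehat F^2$. We bound this from below by correlating $\widehat F$ with $\widehat\Psi$.

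*Diagonal terms.* The function $\phi(p(u))=\|\nabla p(u)\|_k^2$ is positive and continuous on the compact set $K_M$. By (2.1), it therefore lies between $ce^T$ and $Ce^T$ when $u+T\in K_M$. We have $0\le Q\le C$ for all $\ell$, and $Z\ge c$ for $\ell$ near $\ell^0$. For such $\ell$ and large $N$, it follows that
$$1\le Z\phi(p(u))-Q\le Ce^T\qquad\text{whenever }u+T\in K_M.$$
Hence (3.6), (3.7) and Lemma 3.7 give
$$\mathbb E_\zeta\langle F_\ell,\Psi_\ell\rangle\ge(1-2^{-n})\,\tau/4-Ce^T\big(e^{-1/(2\varepsilon)}+2^{-n}\big)\ge\tau/8 .$$

*Off-diagonal terms.* We can write
$$F_\ell(u)=\int\vartheta_\ell(u)\,\vartheta_\ell(u')\,\phi\big(p(u)-p(u')\big)\,\mu_0(\mathrm du').$$
Expressing both Gaussian factors by their Fourier transforms gives
$$F_\ell(u)=\int e^{\mathrm i\ell(q)/\sqrt\varepsilon}\,\pi_u(\mathrm dq).$$
Here $\pi_u$ is a complex measure on $L^2(D)$ that does not depend on $\ell$ and has total variation at most $C+\phi(p(u))$. The function $\Psi_\ell(u)$ has such a representation too, with total variation at most one. Set
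$$\mathcal R(\mathbf z)=\sum_{i\ne j}\mathbb E_\Delta\Big[\big|\mathbb E_\zeta[F_\ell(u_i)\Psi_\ell(u_j)]\big|+\big|\mathbb E_\zeta[\Psi_\ell(u_i)\Psi_\ell(u_j)]\big|\Big].$$

To average one summand over $\mathbf z$, we apply (3.8) and the coupling of Lemma A.1. Outside the exceptional event of that lemma, $u_j+T\in A_n(\pm q)$ implies that $\tilde u+g+T\in A_n^+(\pm q)$ for some $g\in\mathcal N$. The field $\tilde u$ is independent of $u_i$, so Lemma 3.5 bounds this contribution by $N^C2^{-n}$. The exceptional event contributes $O(N^{-6})$, by the Cauchy–Schwarz inequality.

Thus $\mathbb E_{\mathbf z}\mathcal R\le CN^{-4}$. For large $N$, we therefore have $\mathcal R(\mathbf z)\le1/N$ outside a set of measure $N^{-2}$.

*Conclusion.* For such $\mathbf z$ and large $N$,
$$\mathbb E_{\zeta,\Delta}[\widehat F\widehat\Psi]\ge\tau/10,\qquad\mathbb E_{\zeta,\Delta}\widehat\Psi^2\le2N,$$
and so $\mathbb E_{\zeta,\Delta}\widehat F^2\ge\tau^2/(200N)$. The event in (3.7) contributes at most $C2^{-n}$ to this expectation. Hence there is $\ell$ with
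$$\|\ell-\ell^0\|_{C^r}\le\varepsilon^{1/8},\qquad e(\ell,\mathbf z)\ge\frac{\tau}{20\sqrt N}.\tag{4.5}$$

Apply this to each member of a dense sequence in $\mathcal O$. Let $\mathcal Z_N$ be the intersection of the resulting sets of generating vectors, taken over those of the first $N$ members for which $N$ is large enough. Its measure is at least $1-1/N$.

For each integer $K\ge1$, the set
$$\{\ell\in\mathcal O:\ e(\ell,\mathbf z_N)\le KN^{-1/2-1/K}\text{ along the whole sequence}\}$$
is relatively closed by Fatou's lemma. It has empty interior by (4.5). The complement of the union of these sets is the required residual set. $\square$

## 5 Conclusions and further work

For log-normal coefficients, the principle that posterior expectations are no harder than prior expectations holds for QMC when the source and the sensors each have one sign. It fails when the source changes sign. In that case no quadrature rule improves on the Monte Carlo exponent uniformly over the sensors, and no finite order of smoothness of the prior or the sensors restores the gain.

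The lower bounds concern rules that are not adapted to the individual sensors. They do not cover adaptive importance sampling, or methods that first approximate the forward map and then sample the approximation many times. They are also asymptotic, and at moderate noise the loss may appear only for very large $N$. The range $2/3\le q_*\le1$ in Theorem 4.2 remains open, as does the extension of Theorem 4.5 to a single observation.

## Appendix A. A coupling for pairs of lattice nodes

**Lemma A.1.** *Suppose that A2 holds. Let $N$ be a large prime, let $J=\infty$, and let $\mathbf z$ be uniformly distributed. There is a deterministic set $\mathcal N\subset C(\overline D)$ with at most $N^C$ elements and the following property. For $i\ne j$, there is $\tilde u\sim\mu_0$, independent of $u_i$, such that*
$$\min_{g\in\mathcal N}\|u_j-\tilde u-g\|_\infty\le CN^{-1/9}$$
*outside an event of probability $O(N^{-12})$.*

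*Proof.* Modulo one, the coordinates of $v_j-v_i$ are independent and uniform on $\{1/N,\dots,(N-1)/N\}$, and they are independent of $v_i$. Replace each value $a/N$ by an independent uniform point of the interval $[\frac{a-1}{N-1},\frac a{N-1}]$, which contains it. Adding the result to $v_i$ gives a uniform vector $\tilde v$ that is independent of $v_i$. Each coordinate of $\tilde v$ is within $2/N$ of that of $v_j$, modulo one. Put
$$\xi_l=\Phi^{-1}(v_{j,l}),\qquad\tilde\xi_l=\Phi^{-1}(\tilde v_l),\qquad\tilde u=\sum_l\tilde\xi_l\psi_l.$$

Call an index $l\le N^{1/4}$ *extreme* if $v_{j,l}$ is within $N^{-1/2}$ of $\{0,1\}$. Since $(\Phi^{-1})'(v)\le C/\min\{v,1-v\}$, all other indices $l\le N^{1/4}$ satisfy $|\xi_l-\tilde\xi_l|\le CN^{-1/2}$. Each of the following fails with probability $O(N^{-12})$.

1. There are fewer than $48$ extreme indices. The failure probability is at most $(2N^{-1/4})^{48}$.
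2. We have $|\xi_l|,|\tilde\xi_l|\le N$ for all $l\le N^{1/4}$.
3. We have $\sum_{l>N^{1/4}}b_l(|\xi_l|+|\tilde\xi_l|)\le N^{-1/9}$. Indeed, A2 gives $b_l\le Cl^{-3/2}$, so every $L^s$ norm of this sum is $O(N^{-1/8})$, and Markov's inequality applies.

It remains to take for $\mathcal N$ all combinations of at most $48$ of the functions $\psi_l$ with $l\le N^{1/4}$, with coefficients in $N^{-1}\mathbb Z\cap[-2N,2N]$. $\square$

## References

[1] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, 1982.

[2] N. Alon, *Perturbed identity matrices have high rank: proof and applications*, Combin. Probab. Comput., 18 (2009).

[3] M. Bachmayr, A. Cohen and G. Migliorati, *Representations of Gaussian random fields and approximation of elliptic PDEs with lognormal coefficients*, J. Fourier Anal. Appl., 24 (2018).

[4] V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.

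[5] A. Bonito, A. Cohen, R. DeVore, G. Petrova and G. Welper, *Diffusion coefficients estimation for elliptic partial differential equations*, SIAM J. Math. Anal., 49 (2017).

[6] R. DeVore, G. Petrova and P. Wojtaszczyk, *Greedy algorithms for reduced bases in Banach spaces*, Constr. Approx., 37 (2013).

[7] B. Devyver, M. Fraas and Y. Pinchover, *Optimal Hardy weight for second-order elliptic operator: an answer to a problem of Agmon*, J. Funct. Anal., 266 (2014).

[8] J. Dick, R. N. Gantner, Q. T. Le Gia and Ch. Schwab, *Higher order quasi-Monte Carlo integration for Bayesian estimation*, arXiv:1602.07363.

[9] J. Du and Z. He, *The $L_p$-error rate for randomized quasi-Monte Carlo self-normalized importance sampling of unbounded integrands*, arXiv:2511.10599.

[10] D. Dũng, V. K. Nguyen, Ch. Schwab and J. Zech, *Analyticity and sparsity in uncertainty quantification for PDEs with Gaussian random field inputs*, arXiv:2201.01912.

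[11] A. Gelman and X.-L. Meng, *Simulating normalizing constants: from importance sampling to bridge sampling to path sampling*, Statist. Sci., 13 (1998).

[12] A. D. Gilbert, F. Y. Kuo and A. Srikumar, *Density estimation for elliptic PDE with random input by preintegration and quasi-Monte Carlo methods*, arXiv:2402.11807.

[13] I. G. Graham, F. Y. Kuo, J. A. Nichols, R. Scheichl, Ch. Schwab and I. H. Sloan, *Quasi-Monte Carlo finite element methods for elliptic PDEs with lognormal random coefficients*, Numer. Math., 131 (2015).

[14] Z. He, H. Wang and X. Wang, *Quasi-Monte Carlo and importance sampling methods for Bayesian inverse problems*, arXiv:2403.11374.

[15] L. Herrmann, M. Keller and Ch. Schwab, *Quasi-Monte Carlo Bayesian estimation under Besov priors in elliptic inverse problems*, Math. Comp., 90 (2021).

[16] A. Hinrichs, D. Krieg, E. Novak and J. Vybíral, *Lower bounds for integration and recovery in $L_2$*, arXiv:2108.11853.

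[17] J. A. Nichols and F. Y. Kuo, *Fast CBC construction of randomly shifted lattice rules achieving $O(n^{-1+\delta})$ convergence for unbounded integrands over $\mathbb R^s$ in weighted spaces with POD weights*, J. Complexity, 30 (2014).

[18] Z. Pan, D. Ouyang and Z. He, *Uncertainty quantification using importance-sampled quasi-Monte Carlo with dimension-independent convergence rates*, arXiv:2603.00843.

[19] R. Scheichl, A. M. Stuart and A. L. Teckentrup, *Quasi-Monte Carlo and multilevel Monte Carlo methods for computing posterior expectations in elliptic inverse problems*, SIAM/ASA J. Uncertain. Quantif., 5 (2017); arXiv:1602.04704.

[20] C. Schillings, B. Sprungk and P. Wacker, *On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems*, Numer. Math., 145 (2020).

[21] Ch. Schwab and A. M. Stuart, *Sparse deterministic approximation of Bayesian inverse problems*, Inverse Problems, 28 (2012).
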